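# A Short Proof of the Klee–Kleinschmidt Theorem on the Gass–Saaty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klee and Kleinschmidt showed that the Gass–Saaty algorithm cannot cycle, however degenerate the constraints, provided that the line through the two objectives misses every codimension-two face of the cones of the feasible bases. We reduce the proof to the sign of one inner product. The same exchange step yields their theorem on extending chains of cones. We also show that for termination it suffices to miss the faces of codimension three, and that with arbitrary tie-breaking, three cannot be replaced by four.

## Introduction

Let $P\subset\mathbb R^d$ be a polyhedron given by linear inequalities, and let $f$ and $g$ be distinct linear objectives, regarded as points of $\mathbb R^d$. The objectives $f_t=(1-t)f+tg$ form a line $L$. The algorithm of Gass and Saaty [5] starts with a basis that is optimal for $f$ and raises $t$ toward 1. It pivots whenever $t$ reaches a *critical value*, beyond which the current basis fails the optimality test.

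The normals of the $d$ inequalities that a feasible basis holds tight span a cone. Klee and Kleinschmidt [6] proved that if $L$ misses the $(d-2)$-dimensional faces of all these cones, then no basis is repeated, whichever way ties are broken. Their route passes through the normal cones of $P$, the crossing of interiors and relative interiors by $L$, and an extension theorem for chains of cones [6, Theorem 2.1]. A matrix calculation then identifies cones with bases, and a further discussion covers $\dim P<d$.

The proof of noncycling given here needs none of those steps, and it uses no perturbation and no formula for updating a tableau. The idea is this. *Two successive pivots at one critical value would keep the same $d-1$ constraints tight, so they would have the same direction. The constraint that blocks this direction in the first pivot would have to be relaxed by it in the second.* We also prove the extension theorem, including the existence of the next cone in a chain, which is asserted without argument in [6].

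Measuring progress by the critical value is an old idea. It goes back to [5], and parametric anticycling rules with a free choice of leaving variable were given by Magnanti and Orlin [7] and Dantzig [3]. Black, De Loera, Kafer, and Sanità [1, Lemma 7] prove the corresponding strict monotonicity for the shadow rule with a generic objective. Our sign comparison is a coordinate-free form of the textbook fact that a variable cannot reenter the basis immediately after leaving it. The description of pivots by tight inequalities is also standard; see [2], which treats the different problem of choosing degenerate pivots so as to leave a vertex quickly. Our contribution is one of economy: this single fact gives the noncycling theorem under the exact hypothesis of [6], before any polyhedron is introduced.

The sections are: 1. Exchanges along a line; 2. Chains in a system of cones; 3. Application to the algorithm; 4. The degeneracy needed for cycling. The noncycling theorem uses only Sections 1 and 3.

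## 1. Exchanges Along a Line

Fix vectors $z_1,\dots,z_h\in\mathbb R^d$. For a set $N$ of indices, let $S(N)$ be the set of nonnegative combinations of the $z_i$ with $i\in N$. Call $N$ a *frame* if $|N|=d$ and these vectors are linearly independent. Then

$$f_t=\sum_{i\in N}y_i(t)\,z_i, \tag{1}$$

where the *coordinates* $y_i$ are affine functions of $t$. The nondegeneracy hypothesis on a frame is:

**(G)** *At each point of $L\cap S(N)$, at most one coordinate vanishes.*

The set $I(N)=\{t:f_t\in S(N)\}$ is a closed interval. Suppose it is nonempty, and call $\tau=\tau(N)=\sup I(N)$ the *critical value*. If $\tau<\infty$, some coordinate $y_r$ is strictly decreasing and vanishes at $\tau$. Such an index $r$ is an *exit* of $N$.

Given an exit $r$, take $u$ orthogonal to the $z_i$ with $i\in N\setminus\{r\}$ and such that $\langle z_r,u\rangle<0$. Then $\langle f_t,u\rangle=y_r(t)\langle z_r,u\rangle$ is strictly increasing and vanishes at $\tau$. After a positive scaling of $u$,

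$$\langle z_r,u\rangle<0\qquad\text{and}\qquad \langle f_t,u\rangle=t-\tau. \tag{2}$$

We call $u$ the *direction* of the exit. It is determined by the set $N\setminus\{r\}$, since it is orthogonal to $d-1$ independent vectors and satisfies $\langle g-f,u\rangle=1$.

An *exchange* replaces $r$ by any index $k$ with $\langle z_k,u\rangle>0$. The result $N'$ is a frame, because $z_k$ lies outside the hyperplane spanned by the retained vectors. Since $y_r(\tau)=0$, the exchange leaves the expansion (1) of $f_\tau$ unchanged, so $\tau\in I(N')$. Since $u$ is nonnegative on $S(N')$, it follows from (2) that

$$\tau(N)=\min I(N'). \tag{3}$$

**Theorem 1.1.** *If an exchange leads from $N$ to a frame $N'$ satisfying (G), then $\tau(N')>\tau(N)$. Hence a sequence of exchanges among frames satisfying (G) repeats no frame and is finite.*

*Proof.* Otherwise $\tau(N')=\tau$, and $N'$ has an exit. In the expansion of $f_\tau$ in $N'$, the coordinate of $z_k$ is zero and by (G) no other is, so the exit is $k$. Its direction is again $u$, because $N'\setminus\{k\}=N\setminus\{r\}$. Thus $\langle z_k,u\rangle<0$, contrary to the choice of $k$. $\square$

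## 2. Chains in a System of Cones

Let $\mathcal C$ be a finite family of polyhedral cones in $\mathbb R^d$. A *cell* is a cone $S(N)$, with $N$ a frame, that is contained in a member of $\mathcal C$. The hypotheses of this section are as follows.

**H1.** *The union $\bigcup\mathcal C$ is convex, and any two members of $\mathcal C$ meet in a common face.*

**H2.** *Each member of $\mathcal C$ is the positive hull of the vectors $z_i$ that it contains.*

**H3.** *The frame of every cell satisfies (G).*

These follow from hypotheses SH1–SH3 of [6] on choosing one nonzero vector $z_i$ from each ray of the system $\mathcal R$ used there. Indeed, a pointed polyhedral cone is spanned by its extreme rays, and the relative boundaries of the facets of a cell consist of its points with two or more vanishing coordinates. We do not assume that the members of $\mathcal C$ are pointed, so the normal cones of a lower-dimensional polyhedron are covered as well.

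Order $L$ by $t$, and let $S_0$ be a cell that meets $L$. A *chain* is a finite alternating sequence

$$\dots,\;S_{-1},\;T_0,\;S_0,\;T_1,\;S_1,\;\dots$$

that includes $S_0$ and has the following properties, as far as the sets named are present:

(a) $S_i$ is a cell, and $T_i$ is a facet of $S_{i-1}$ and of $S_i$;

(b) $T_i$ meets $L$ in a single point $q_i$, and the points $q_i$ strictly increase;

(c) $q_i$ is the last point of $L$ in $S_{i-1}$ and the first point of $L$ in $S_i$.

Condition (c) is left implicit in [6]. It is automatic for a cell $S_i$ lying between two $T$'s: the coordinate that vanishes on $T_i$ is zero at $q_i$ and positive at $q_{i+1}$, hence negative before $q_i$, and symmetrically for $T_{i+1}$. At the ends of a chain it must be understood, since a sequence $S_0,T_1,S_0$ that turns back could not be completed.

A chain is *full on the right* if it ends with a cell containing all sufficiently late points of $L$, or with a facet $T_l$ such that no point of $L$ after $q_l$ belongs to $\bigcup\mathcal C$. It is *full* if the corresponding condition also holds on the left.

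**Theorem 2.1** (Klee and Kleinschmidt). *Under H1–H3, every chain extends to a full chain.*

*Proof.* By symmetry it suffices to treat the right end. Let $S(N)$ be the last cell. If $\tau(N)=\infty$, we are done. Otherwise let $r$ be its exit, $u$ the direction, and $q=f_{\tau(N)}$.

By (G), only the decreasing coordinate $y_r$ vanishes at $q$. Hence $q$ is not the first point of $L$ in $S(N)$, and $T=S(N\setminus\{r\})$ is the only facet containing $q$. By (2), $T\cap L=\{q\}$. So $T$ may be appended if it is not already present. If no later point of $L$ lies in $\bigcup\mathcal C$, we are done.

Otherwise, by convexity, $\bigcup\mathcal C$ contains later points of $L$ arbitrarily near $q$. As $\mathcal C$ is a finite family of closed sets, some $C\in\mathcal C$ contains both $q$ and a later point $p$. Choose $C'\in\mathcal C$ containing $S(N)$. The face $C\cap C'$ of $C'$ contains $q$, which is a strictly positive combination of the generators of $T$. Therefore $T\subset C$.

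Since $\langle p,u\rangle>0$ by (2), H2 supplies a vector $z_k\in C$ with $\langle z_k,u\rangle>0$. Exchanging $r$ for $k$ gives a cell in $C$ with facet $T$, and by (3) this cell may be appended. Now repeat. The process ends by Theorem 1.1. $\square$

## 3. Application to the Algorithm

Let

$$P=\{x\in\mathbb R^d: s_i(x)\ge0\ \text{ for }1\le i\le h\},\qquad s_i(x)=\alpha_i-\langle z_i,x\rangle .$$

Inequalities may be redundant or repeated, and $P$ may be unbounded or of dimension less than $d$. For the system $Ax\le b$, $x\ge0$ of [6], the $z_i$ are the rows of $A$ and the negatives of the unit vectors. The $s_i$ are then the slack variables and the original variables.

The variables $s_i$, $i\in N$, can serve as the nonbasic variables exactly when they are affine coordinates on $\mathbb R^d$, that is, when $N$ is a frame. The basic solution is the point $v$ where they all vanish, and $N$ is *feasible* if $v\in P$. By (1),

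$$\langle f_t,x\rangle=\langle f_t,v\rangle-\sum_{i\in N}y_i(t)\,s_i(x). \tag{4}$$

Thus the $y_i(t)$ form the cost row of the tableau. If $N$ is feasible and $t\in I(N)$, then $v$ maximizes $f_t$ on $P$.

The algorithm starts from a feasible frame $N_0$ with $0\in I(N_0)$, as in hypothesis SH4 of [6], and repeats the following steps.

(i) If $\tau(N)\ge1$, stop.

(ii) Choose an exit $r$, with direction $u$. If $\langle z_k,u\rangle\le0$ for all $k$, stop.

(iii) Among the $k$ with $\langle z_k,u\rangle>0$, choose one that minimizes $\theta=s_k(v)/\langle z_k,u\rangle$. Replace $r$ by $k$ and $v$ by $v+\theta u$.

Here $s_r$ is the entering variable. Step (iii) is the usual ratio test, and it preserves feasibility because $s_i(v+\theta u)=s_i(v)-\theta\langle z_i,u\rangle$. The parametrization $f+\lambda g$ gives the same pivots, with $\lambda=t/(1-t)$.

**Theorem 3.1** (Klee and Kleinschmidt). *Suppose that every feasible frame satisfies (G). However ties are broken, the algorithm stops after visiting distinct frames $N_0,\dots,N_l$, whose critical values satisfy*

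$$0=:\tau_{-1}\le\tau_0<\tau_1<\dots<\tau_l\le\infty .$$

*The basic solution of $N_j$ maximizes $f_t$ for all real $t$ with $\tau_{j-1}\le t\le\tau_j$. Either the last basic solution maximizes $g$, or the algorithm finds a ray in $P$ on which $g$ is unbounded above.*

*Proof.* Every pivot is an exchange, so Theorem 1.1 gives the first assertion. The second follows from (3) and (4). A stop in (i) means that $\tau_{l-1}<1\le\tau_l$. At a stop in (ii), the ray from $v$ in the direction $u$ lies in $P$, and $\langle g,u\rangle=1-\tau_l>0$ by (2). $\square$

By (2) and (3), the cones $S(N_j)$ and the facets between them also satisfy the chain conditions (a)–(c).

Both nondegeneracy conditions of [6] imply the hypothesis of Theorem 3.1. Condition SH3 says that $L$ misses the relative boundaries of the facets of the cones of feasible frames, and this is (G). Condition SH3′ says that $L$ and any $d-2$ independent vectors $z_i$ together span $\mathbb R^d$. If (G) failed, the span of $d-2$ such vectors would contain a point of $L$, and adjoining $L$ would raise its dimension by at most one.

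## 4. The Degeneracy Needed for Cycling

Theorem 1.1 shows that in a cycle some point of $L$ has two vanishing coordinates. One more sign comparison raises two to three. This is the parametric counterpart of a result of Marshall and Suurballe [8], that cycling in the ordinary simplex method requires at least three nonbasic variables. We give a direct proof.

**Theorem 4.1.** *If a nonempty sequence of exchanges returns to its initial frame, then all its frames have the same critical value $\tau$, and at least three coordinates of $f_\tau$ vanish in each of them.*

*Proof.* By (3) the critical values never decrease, so they are constant. The expansion of $f_\tau$ therefore never changes. Let $K$ be the set of indices with positive coefficients in it. No member of $K$ is ever an exit, so all the directions are orthogonal to the independent vectors $z_i$, $i\in K$.

Suppose that $|K|\ge d-2$. Since the directions also satisfy $\langle g-f,u\rangle=1$, they lie on one line. Continue the cycle periodically, let $u_j$ be the direction of the $j$th exchange, and let $k$ be the index brought in by the preceding exchange. As in Theorem 1.1, $k$ is not removed by the $j$th exchange, for that would give $u_j=u_{j-1}$ and two signs for $\langle z_k,u_j\rangle$. By periodicity it is removed by some later exchange, say the $m$th. Thus

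$$\langle z_k,u_{j-1}\rangle>0=\langle z_k,u_j\rangle>\langle z_k,u_m\rangle .$$

So every direction lies strictly between two others, which is impossible for a finite subset of a line. $\square$

Consequently, if (G) is weakened to allow *two* vanishing coordinates, Theorem 3.1 remains true with weak inequalities between the critical values. For $d=3$, a cycle forces $f_\tau=0$, so $f$ and $g$ must be linearly dependent. This accounts for the opposite objectives in Gana's example [4], as dualized in [6].

That example, with extra variables added, shows that three vanishing coordinates cannot be allowed for any $d\ge3$. Let $p_1,\dots,p_d$ be the negatives of the unit vectors. Padding with zeros, put

$$a_1=(1,0,2),\qquad a_2=(2,1,0),\qquad a_3=(0,2,1),\qquad w=(1,1,1).$$

Take the $p_i$ and $a_i$ as the normals, with all right-hand sides zero, and let

$$f_t=(2t-1)\,w+p_4+\dots+p_d .$$

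Every expansion of $f_t$ gives coefficient 1 to each of $p_4,\dots,p_d$, so at most three coordinates ever vanish. Every ratio in step (iii) is zero, so the ratio test permits every exchange.

In the table, the common members $p_4,\dots,p_d$ of the frames are omitted, and directions are given up to a positive factor. Each frame has critical value $1/2$, and its exits are the vectors with negative coefficients in the expansion of $w$.

| Frame | Expansion of $w$ | Removed | Direction | Brought in |
|---|---|---|---|---|
| $p_1,p_2,p_3$ | $-p_1-p_2-p_3$ | $p_1$ | $(1,0,0)$ | $a_1$ |
| $a_1,p_2,p_3$ | $a_1-p_2+p_3$ | $p_2$ | $(0,1,0)$ | $a_2$ |
| $a_1,a_2,p_3$ | $-a_1+a_2-3p_3$ | $a_1$ | $(-1,2,0)$ | $p_1$ |

The first frame is optimal for $f$. The frame reached at the end, $\{p_1,a_2,p_3\}$, is the image of $\{a_1,p_2,p_3\}$ under the coordinate permutation $1\to2\to3\to1$, which preserves the problem. The last two pivots and their images under this symmetry therefore form a cycle of length six.
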